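# Subpolynomial Hilbert Embeddings of Wasserstein and Orlicz-Wasserstein Spaces on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the probability measures on any $n$-node graph, with the $2$-Wasserstein distance, embed into Hilbert space with distortion $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$. The bound does not depend on the edge lengths or on the masses. Within a factor of the same form, every Orlicz-Wasserstein distance of at most quadratic growth is a negative definite kernel. We also obtain distortion $n^{o(1)}$ for $n$-point clouds in high-dimensional grids. For quadratic cost, all earlier bounds known to us are polynomial in $n$. The embedding uses random critic functions whose law depends on the input measure and is selected by maximizing entropy.

## 1. Introduction

Kernel methods for probability measures call for a negative definite substitute for the optimal transport (OT) distance. For the $1$-Wasserstein distance this problem is well understood. Random trees embed $W_1$ over any $n$-point metric space into $L_1$ with distortion $O(\log n)$ (Charikar, 2002; Indyk & Thaper, 2003; Fakcharoenphol et al., 2004). This is sharp already on planar grids (Gartland & Ostrovskii, 2026).

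Superlinear costs are harder. Le et al. (2022) introduce Sobolev transport on graphs. Le, Nguyen & Fukumizu (2024) generalize it to an Orlicz norm and use it in kernels in place of the Orlicz-Wasserstein (OW) distance (Sturm, 2011; Guha et al., 2023). They identify the two distances when the cost is linear and the graph is a tree. For $p>1$, however, no norm of $\mu-\nu$ is comparable to $W_p$, since moving mass $\epsilon$ between two points gives distance of order $\epsilon^{1/p}$. A faithful substitute must therefore be nonlinear in the measures.

The nonlinear embeddings in use have much weaker guarantees than those for $W_1$. Linearized and sliced OT satisfy bi-Hölder estimates (Mérigot et al., 2020; Letrouit & Mérigot, 2026). For $n$-point clouds, sorted projections achieve distortion $\tilde O(n^2)$ and cannot do better than order $\sqrt n$ (Dym et al., 2025). On an $n$-point space, $W_2^2$ is within a factor $n$ of a $1$-Wasserstein distance, which gives distortion $O(\sqrt{n\log n})$. The underlying difficulty is that mass shared by the two measures acts as a relay and lowers the cost of long moves. Andoni, Naor & Neiman (2018) use relays to place the square root of every finite metric inside $W_2$ over $\mathbb R^3$.

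**Contribution.** We prove that a polynomial loss is never necessary.

- Over every $n$-node graph, $W_2$ embeds into Hilbert space with distortion $n^{o(1)}$.
- Every OW distance of at most quadratic growth is within a factor $n^{o(1)}$ of a negative definite kernel.
- Distortion $n^{o(1)}$ persists for $n$-point clouds in high dimension.

These are existence results. We do not give an efficient algorithm for evaluating the embedding.

**Organization.** §2 fixes notation and tools, and §3 states the results. The construction occupies §4, and §5 lists open questions. All proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Measures on a graph

We consider measures on the nodes of a connected graph with positive edge lengths. Only the graph metric matters, so let $(X,d)$ be any finite metric space, and let $\mathcal P(X)$ be its probability measures. For nonnegative measures of equal mass, put
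$$T(\mu,\nu)=\min_{\pi}\int d^2\,d\pi,\qquad W_2=\sqrt T,$$
where $\pi$ ranges over couplings. The cost $T$ is homogeneous in the mass. It does not increase when the same measure is added to both sides.

The divergence of a flow is outflow minus inflow. Suppose that $\mu-\nu$ is the image in $X$ of the divergence of a flow $\phi$ on a graph whose vertices are placed in $X$. Let $d_e$ be the distance between the ends of $e$. If simple paths in that graph have at most $k$ edges, then path decomposition and Cauchy–Schwarz give
$$T(\mu,\nu)\le k\sum_e|\phi_e|\,d_e^2.\tag{1}$$

**Lemma 2.1 (Relays).** Let $\rho\le K(\mu+\nu)$ for an integer $K\ge1$, and let $\alpha,\alpha'$ have the same mass as $\rho$. Then
$$W_2(\mu,\nu)\le7\sqrt K\,\big[W_2(\rho,\alpha')+W_2(\mu+\alpha',\nu+\alpha)+W_2(\alpha,\rho)\big].$$

See §A.1 for the proof.

### 2.2 Orlicz-Wasserstein distance and kernels

For a strictly increasing convex $\Phi$ with $\Phi(0)=0$, in particular for an $N$-function, the OW distance is
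$$W_\Phi(\mu,\nu)=\inf\Big\{\lambda>0:\ \min_\pi\int\Phi(d/\lambda)\,d\pi\le1\Big\}.$$

A squared Hilbert distance $\mathcal K$ is negative definite, and $e^{-t\mathcal K}$ is then positive definite for all $t>0$ (Schoenberg, 1938). In particular, there is a *Gaussian map* $\gamma$ from $\ell_2$ to its unit sphere with
$$\|\gamma(u)-\gamma(v)\|^2=2\big(1-e^{-\|u-v\|^2}\big).$$

### 2.3 Two tools

Both statements hold for every metric space with at most $N$ points.

**Sparse partitions** (Jia et al., 2005). There is $\zeta=O(\log N)$ such that, for each $r>0$, the space has a partition into sets of diameter at most $\zeta r$, and each ball of radius $r$ meets at most $\zeta$ of them.

**Random trees** (Fakcharoenphol et al., 2004, with Steiner points removed by Gupta, 2001). There is a random weighted tree on the same point set whose metric dominates the given one and stretches each distance by $O(\log N)$ in expectation.

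Inequalities and absolute values of vectors are taken coordinatewise.

## 3. Main Results

We write $D_n$ for a quantity of the form $\exp(C\sqrt{\log n\log\log n})$, where the absolute constant $C$ may change between occurrences.

**Theorem 3.1 (Quadratic cost).** For every metric space $X$ with $n\ge3$ points, there is a map $\Psi:\mathcal P(X)\to\ell_2$ such that
$$W_2(\mu,\nu)\le\|\Psi(\mu)-\Psi(\nu)\|\le D_n\,W_2(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal P(X).$$

Applying this to the metric $d^{p/2}$ shows that $W_p^p$ is within a factor $D_n$ of a negative definite kernel for $1\le p\le2$.

**Theorem 3.2 (Orlicz cost).** Let $X$ be as above, and suppose that $\Phi(t)/t^2$ is nonincreasing. There is a negative definite kernel $\mathcal K$ on $\mathcal P(X)$ with
$$W_\Phi\le\mathcal K\le D_nW_\Phi.$$
The factor does not depend on $\Phi$.

Both theorems are proved in §A.7. The second covers, for example, $\Phi(t)=(1+t)\log(1+t)-t$.

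**Corollary 3.3 (Point clouds).** The probability measures with at most $n$ atoms in the Euclidean grid $\{1,\dots,n\}^n$, with the metric $W_2$, embed into $\ell_2$ with distortion
$$\exp\big(O((\log n)^{2/3}(\log\log n)^{1/3})\big).$$

See §A.8 for the proof.

**Remark 3.4 (Growth condition).** Theorem 3.2 fails for $\Phi(t)=t^p$ with $p>2$. Place one atom on each of $k$ distant cycles of length about $\sqrt k$. These measures form an $\ell_p$ product of cycles. The metric cotype inequality for Hilbert space (Mendel & Naor, 2008) then forces a factor $\Omega(k^{1/2-1/p})$.

## 4. Construction of the Embedding

The main step treats a polynomial range of scales and allows an additive error.

**Proposition 4.1 (One range of scales).** Let $N$ be large. Suppose that $X$ has at most $N$ points and that its nonzero distances lie in $[1,N]$. There is a Borel map $\Psi:\mathbb R_+^X\to\ell_2$ such that, for $\mu,\nu$ of equal mass and $T=T(\mu,\nu)$,
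$$\min\{T,N\}\le D_N\big(1+\|\Psi(\mu)-\Psi(\nu)\|^2\big),$$
$$\|\Psi(\mu)-\Psi(\nu)\|^2\le D_N(1+T)\quad\text{if }T\le N.$$

We attach to $\mu$ a measure $F^\mu$ on critic functions $f$, and use the coordinates $\sqrt{F^\mu(f)}\,e^{i\langle f,\mu\rangle}$. The critics must detect the transport cost near $\mu$, and $F^\mu$ must vary slowly with $\mu$ in Hellinger distance.

Below, $\kappa$ denotes a factor $(\log N)^{O(1)}$ that may change between occurrences. We put $h(s)=\min\{s^2,|s|\}$.

### 4.1 Cluster graph and critic functions

**Clusters.** Let $r_j=(6\zeta)^j/4$, and let $J$ be the first index with $r_J\ge N$. We choose nested partitions of $X$, from singletons at level $0$ to $\{X\}$ at level $J$. Clusters of level $j$ have diameter at most $r_{j+1}$, and each ball of radius $3r_j$ meets at most $\zeta$ of them.

To obtain level $j<J$, take a sparse partition at radius $4r_j$. Then merge the clusters of level $j-1$ according to the part containing a chosen representative.

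Let $C^+$ be the parent of $C$. Let $\mathcal N_j(x)$ be the set of level-$j$ clusters within distance $2r_j$ of $x$. The clusters of all levels are the vertices of a graph with edge set $E$:

- *tree edges* join each level-$j$ cluster $C$ to $C^+$;
- *cross edges* join distinct level-$j$ clusters that lie in a common $\mathcal N_j(x)$.

Both kinds have *price* $w_e=r_j^2$. The parent of a cross edge $\{C,C'\}$ is $\{C^+,C'^+\}$, provided these clusters are distinct. Write $e'\preceq e$ if $e'$ equals $e$ or descends from it, and let $s_e$ count such $e'$.

**Capacities.** For a cross edge $e=\{C,C'\}$ of level $j$, define
$$\beta_e(x)=\min\Big\{1,\Big(3-\frac{\max\{d(x,C),d(x,C')\}}{r_j}\Big)_+\Big\},$$
$$\hat m_e=\min\Big\{\int\beta_e^2\,d\mu,\ Ns_e\Big\},\qquad m_e(\mu)=\eta\lfloor\hat m_e/\eta\rfloor+\eta s_e,$$
where $\eta=(2|E|^2\|w\|_1)^{-1}$. Thus $m(\mu)$ takes finitely many values. For any nonnegative vector $m$ on the cross edges, let $y(m)=(\sqrt{w_em_e})_e$.

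**Forms.** A *form* is an antisymmetric function $a$ on ordered adjacent pairs, with $a(C,C)=0$. After orienting the edges, we view it as a vector in $\mathbb R^E$. Write $\nabla U(C,C')=U(C')-U(C)$. Let $U_a$ vanish at the root and satisfy $\nabla U_a=a$ on tree edges. Set
$$c=\nabla U_a-a,\qquad z(C,C')=c(C,C')-c(C^+,C'^+),\qquad \mathcal E_m(a)=\sum_{e\text{ cross}}m_e|z_e|.$$

A finite family of forms is a *$\theta$-packing* if $\sum_i|a_i|\le\theta w$. The number $z_e$ is a signed sum of the values of $a$ on $e$, on its parent, and on two tree edges. Hence every $\theta$-packing satisfies
$$\sum_i|z(a_i)|\le\kappa\theta w.\tag{2}$$

**Critics.** Let $\chi_j(x)$ be the probability vector on level-$j$ clusters proportional to $(r_j-d(x,C))_+$. Let $\chi_j(x)^+$ be its image under the parent map. Extend forms bilinearly to pairs of vectors. The *critic* of $a$ is
$$f_a(x)=U_a(\{x\})+\sum_{j=1}^Jc\big(\chi_{j-1}(x)^+,\chi_j(x)\big).$$
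It is linear in $a$ and does not depend on $\mu$.

**Lemma 4.2 (Critics and transport).** Let $\mu,\nu$ have equal mass, and put $m=m(\mu)$, $b=\mu-\nu$, $T=T(\mu,\nu)$.

(a) Every form satisfies $\kappa^{-1}\langle m,|c|\rangle\le\mathcal E_m(a)\le\kappa\langle m,|c|\rangle$.

(b) We have $\|y(m(\mu))-y(m(\nu))\|^2\le\kappa(1+T)$.

(c) Suppose that $T\le N$, that $(a_i)$ is a $2$-packing, and that $\omega_i>0$ satisfy $\mathcal E_m(a_i)\le16\omega_i$. Then
$$\sum_i\omega_i\,h\big(\langle f_{a_i},b\rangle/\omega_i\big)\le\kappa T.$$

(d) Suppose that $\|b\|_1\le N$, that $K\ge1$, and that $\langle f_a,b\rangle\le K\mathcal E_m(a)+Z$ whenever $|a|\le w$. Then $T\le\kappa K^2(1+Z)$.

See §A.2 for the proof.

### 4.2 A dictionary for one measure

An *expansion* of a family $(a_i)$ in a family $(g_\iota)$ is a choice of coefficients $\theta_{i\iota}\ge0$ with
$$a_i=\sum_\iota\theta_{i\iota}g_\iota\quad\text{for all }i,\qquad \sum_i\theta_{i\iota}\le1\quad\text{for all }\iota.$$

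**Lemma 4.3 (Dictionary).** For $m=m(\mu)$, there is a $\kappa$-packing $(g_\iota)$ of size $N^{O(1)}$ in which every $1$-packing $(a_i)$ has an expansion with
$$\sum_\iota\theta_{i\iota}\,\mathcal E_m(g_\iota)\le\kappa\,\mathcal E_m(a_i)\quad\text{for all }i.$$

The proof, in §A.3, combines the minimax argument of Räcke (2008) with the telescoping used in the fundamental lemma of real interpolation (Bergh & Löfström, 1976).

### 4.3 Stable selection

The dictionary may change abruptly with $\mu$. To obtain stability, we build critics by grouping fixed elementary forms over several rounds, and we optimize all rounds together.

Fix $\kappa_0\ge\log N$, of polylogarithmic size, for which (2) and Lemma 4.3 hold. Put
$$B=81\kappa_0,\qquad \epsilon=(8N^4\|w\|_1)^{-1},\qquad \Omega_0=2\|w\|_1/\epsilon,$$
$$R=\Big\lceil\sqrt{\log N/\log\log N}\Big\rceil,\qquad \Lambda=\lceil B^{C_1R}\rceil.$$
Since $B^{R^2}\ge N$, an absolute constant $C_1\ge2$ ensures $(12/\Lambda)^R\Omega_0\le1$. Note that $\Lambda\le D_N$ and $\Lambda^R=N^{O(1)}$.

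**Definition 4.4 (Design).** A design consists of the following data.

1. *Scenarios.* There are finitely many scenarios $\sigma$, with probabilities $p_\sigma>0$ and arbitrary capacity vectors $m^\sigma\ge0$. Write $\bar m=\mathbb E\,m^\sigma$.

2. *Forest.* There is a finite rooted forest. Each node $v$ has a mass $\omega_v>0$ and a stamp $t_v\in\{0,\dots,R\}$ larger than the stamps of its children.
   - A node of stamp $0$ has a label $\psi_v\in\{\pm\epsilon\mathbf 1_e:e\in E\}$, and $a_v=\omega_v\psi_v$. Each of the two labels $\pm\epsilon\mathbf 1_e$ has total mass $w_e/\epsilon$.
   - Every other node is *inner*. Its children, possibly none, have total mass at most $\Lambda\omega_v$, and $a_v$ is the sum of their forms.
   - The total mass $\Omega_t$ of the nodes of stamp $t$ is at most $2^t\Omega_0$.

3. *Tags.* Each inner node has a scenario $\sigma(v)$. Let $\hat a_v$ be the sum of $|a_u|$ over its descendants $u$ of stamp $0$. For all $\sigma$ and $t\ge1$,
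$$\sum_{\sigma(v)=\sigma,\ t_v=t}\hat a_v\le2p_\sigma w.$$

4. *Errors.* Let $\mathcal R_t$ be the roots of the subforest with stamps at most $t$. There are numbers $\rho_1,\dots,\rho_R\ge0$ such that every $B^{-t}$-packing $(a_i)$ has an expansion in $(a_v)_{v\in\mathcal R_t}$ with
$$\sum_i\Big(\sum_v\theta_{iv}\omega_v-B^t\mathcal E_{\bar m}(a_i)\Big)_+\le\rho_t.\tag{3}$$

For $t=0$, (3) always holds with $\rho_0=\Omega_0$. A forest without inner nodes, with all $\rho_t=\Omega_0$, gives a design.

**Patterns.** Each node generates a random ordered tree, called its *pattern*. A node of stamp $0$ outputs its label. An inner node $v$ outputs its stamp and $\Lambda$ independent positions. Each position holds a fresh pattern of the child $u$ with probability $\omega_u/(\Lambda\omega_v)$, and is empty with the remaining probability.

A pattern does not record which nodes generated it. So all designs share one finite set of patterns. Let $\psi(\tau)$ be the sum of the labels in a pattern $\tau$. Its mean under the pattern law $P_v$ of $v$ is $a_v/\omega_v$. Define
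$$F_t=\sum_{v\in\mathcal R_t}\omega_vP_v,\qquad H(F)=\sum_\tau F(\tau)\big(1-\log F(\tau)\big).$$

**Objective.** For a target $m$, write $y=y(m)$, $y^\sigma=y(m^\sigma)$ and $\bar y=\mathbb E\,y^\sigma$. Put
$$\mathrm{Ex}=\sum_{v\text{ inner}}20^{R-t_v}\big(\mathcal E_{m^{\sigma(v)}}(a_v)-\omega_v\big)_+,$$
$$\mathcal J_m=\sum_{t=1}^R\big[-H(F_t)+\Lambda^2\Omega_t+\Lambda^3\rho_t\big]+\Lambda^5\,\mathrm{Ex}+\Lambda^7\big(4\,\mathbb E\|y^\sigma-y\|^2+\|\bar y-y\|^2\big).$$

**Proposition 4.5 (Selection).** For each value $m$ of $m(\cdot)$, one can choose a design, with pattern measures $F_t^m$, so that:

(i) $\bar m\le9m/4$, and $\mathcal E_m(a_v)\le16\omega_v$ for every inner node;

(ii) $\rho_R\le3$;

(iii) for any two such values $m,m'$,
$$\sum_{t=1}^R\Big\|\sqrt{F_t^m}-\sqrt{F_t^{m'}}\Big\|_2^2\le50\Lambda^7\|y(m)-y(m')\|^2+8(R+1).$$

The proof is in §A.4. Part (iii) uses the standard stability of strongly convex minimization. The main point is (ii). Although a pattern may have polynomially many leaves, grouping existing patterns costs only $O(\log N)$ in entropy per unit of mass grouped. This forces the errors of a near-minimizer to decay geometrically.

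### 4.4 The feature map

For $1\le t\le R$, patterns $\tau$, and $s\in[0,1]$, let
$$\Psi_0(\mu)(t,\tau,s)=\sqrt{F_t^{m(\mu)}(\tau)}\ \exp\big(is\langle f_{\psi(\tau)},\mu\rangle\big).\tag{4}$$
We use counting measure in $(t,\tau)$ and Lebesgue measure in $s$. The map in Proposition 4.1 is
$$\Psi(\mu)=\Psi_0(\mu)\oplus(\mathbf 1_{[0,\mu(x)]})_{x\in X},$$
where the indicator functions lie in $L_2(\mathbb R)$. This is verified in §A.5. In §A.6 we remove the additive error and the restriction on distances, with the following result.

**Proposition 4.6 (Threshold maps).** For every $n$-point metric space, there is $G:\mathcal P(X)\to\ell_2$ such that, with $T=T(\mu,\nu)$,
$$\|G(\mu)-G(\nu)\|^2\le\min\{2,\ D_nT,\ n^{O(1)}T^2\},$$
$$\|G(\mu)-G(\nu)\|^2\ge1/D_n\quad\text{if }T\ge1.$$

## 5. Conclusion

Transport distances of at most quadratic growth admit negative definite substitutes with subpolynomial loss on every graph. The bound has the same form as that of Ostrovsky & Rabani (2007) for edit distance. Here it comes from balancing the group size $\Lambda$ against a polylogarithmic loss in each of $R$ rounds.

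We do not determine the optimal distortion. Our selection problem is also far too large to solve directly, so an efficiently computable embedding with a comparable guarantee remains to be found.

## A. Detailed Proofs

### A.1 Proof for Lemma 2.1

Let $\mu_s=(1-s)\mu+s\nu$. Both $W_2(\mu,\mu_{1/16})$ and $W_2(\mu_{15/16},\nu)$ are at most $W_2(\mu,\nu)/4$. Hence
$$W_2(\mu,\nu)\le2W_2(\mu_{1/16},\mu_{15/16}).$$

Divide $[1/16,15/16]$ into $14K$ steps of length $\theta=1/(16K)$. The ends of each step are $\theta\mu$ and $\theta\nu$ plus a common measure that dominates $(\mu+\nu)/16\ge\theta\rho$. So each step has $W_2$-length at most $\sqrt\theta\,W_2(\mu+\rho,\nu+\rho)$. This gives
$$W_2(\mu,\nu)\le7\sqrt K\,W_2(\mu+\rho,\nu+\rho).$$
The triangle inequality finishes the proof. ∎

### A.2 Proof for Lemma 4.2

At each point and level, at most $\zeta^2$ functions $\beta_e$ are nonzero. Moreover,
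$$\max\{\hat m_e,\eta s_e\}\le m_e\le\hat m_e+\eta s_e.$$

**(a)** If $e'$ is a proper descendant of $e$, then $\beta_e=1$ on the support of $\beta_{e'}$. Also $\sum_{e'\preceq e}s_{e'}\le Js_e$. Therefore $\sum_{e'\preceq e}m_{e'}\le\kappa m_e$. Both inequalities now follow, because $|z_e|$ is at most $|c_e|$ plus the value of $|c|$ on its parent, and $|c_{e'}|\le\sum_{e\succeq e'}|z_e|$.

**(b)** Let $\pi$ be an optimal coupling. Minkowski's inequality gives
$$\Big|\sqrt{\hat m_e(\mu)}-\sqrt{\hat m_e(\nu)}\Big|^2\le\int|\beta_e(x)-\beta_e(x')|^2\,d\pi.$$
Multiply by $w_e$ and sum, using the bounded overlap and the Lipschitz constant $w_e^{-1/2}$ of $\beta_e$. Passing from $\hat m$ to $m$ changes $y$ by at most $1$ in norm.

**(c)** Let $\mathsf a_j(x)$ be the sum of $|a_e|$ over the cross edges inside $\mathcal N_j(x)$ and the tree edges going up from it. Let $\mathsf c_j(x)$ be the sum of $|c_e|$ over those cross edges. Both vanish for $j\ge J$. Define
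$$f_k(x)=\langle U_a,\chi_k(x)\rangle+\sum_{j>k}c\big(\chi_{j-1}(x)^+,\chi_j(x)\big).$$
Then $f_0=f_a$, and
$$f_j-f_{j-1}=\langle U_a,\chi_{j-1}^+-\chi_{j-1}\rangle+a(\chi_{j-1}^+,\chi_j).$$
In particular, $|f_j-f_{j-1}|\le\mathsf a_{j-1}+\mathsf a_j$.

Fix $x\ne x'$, put $\delta=d(x,x')$, and let $k$ be minimal with $\delta\le r_k$. Write $q_j=\chi_j(x)$ and $p_j=q_{j-1}^+$, with primes for $x'$. We have $\|q_j-q_j'\|_1\le4\zeta\delta/r_j$. Telescoping gives
$$f_k(x')-f_k(x)=a(q_k,q_k')+\sum_{k\le j<J}z(q_j,q_j')+\sum_{j>k}Q_j,$$
where
$$Q_j=c(p_j,p_j')+c(p_j',q_j')+c(q_j',q_j)+c(q_j,p_j).$$
All level-$j$ vectors in these formulas are supported in $\mathcal N_j(x)$.

By antisymmetry, $z(q_j,q_j')=z(q_j,q_j'-q_j)$. Each value of $|z|$ involved is at most
$$\min\{\mathsf a_j+\mathsf a_{j+1},\ \mathsf c_j+\mathsf c_{j+1}\}(x).$$
Bilinearity and antisymmetry also give $|Q_j|\le\kappa\delta\,\mathsf c_j(x)/r_j$. A gradient sums to zero around the four probability vectors, so $c$ may be replaced by $-a$ in $Q_j$. Thus $|Q_j|\le\kappa\delta\,\mathsf a_j(x)/r_j$ as well. Altogether,
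$$|f_a(x)-f_a(x')|\le3\sum_{j\le k}\big(\mathsf a_j(x)+\mathsf a_j(x')\big)+\kappa\sum_j\frac{\delta}{r_j}\sqrt{(\mathsf a_j+\mathsf a_{j+1})(x)\,(\mathsf c_j+\mathsf c_{j+1})(x)}.$$

For $a=a_i$, let $X_i$ and $Y_i$ be the integrals of these two terms over the off-diagonal part of $\pi$. The packing condition bounds the sum over $i$ of $\mathsf a_j(x)$ by $\kappa r_j^2$. Since $r_k\le6\zeta\delta$, we get $\sum_iX_i\le\kappa T$.

The off-diagonal part of $\pi$ has mass at most $T\le N$, and its first marginal is at most $\mu$. So the integral of $\sum_j\mathsf c_j(x)$ is at most $\langle m,|c(a_i)|\rangle\le\kappa\omega_i$. Cauchy–Schwarz now gives $\sum_iY_i^2/\omega_i\le\kappa T$. We conclude with $h(s+t)\le4(|s|+t^2)$.

**(d)** Put $\tilde m=m(\mu)+m(\nu)$. Since $|b|\le\mu+\nu$ and $\|b\|_1\le N$,
$$|\langle f_a-U_a,b\rangle|\le\int\sum_j\mathsf c_j\,d|b|\le\langle\tilde m,|c|\rangle.$$
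Thus, for some $K'\le\kappa K$,
$$\langle U_a,b\rangle-K'\langle\tilde m,|c|\rangle\le Z\qquad\text{whenever }|a|\le w.$$
By linear programming duality, there is a flow $\phi$ with divergence $b$ such that $\langle w,|\phi|\rangle\le Z$ and $|\phi_e|\le K'\tilde m_e$ on cross edges.

Reroute at most $2K'\eta s_e$ units from each cross edge through the tree. The price becomes at most $Z+K'$, and now
$$|\phi_e|\le K'\int\beta_e^2\,d(\mu+\nu)\quad\text{on cross edges}.$$

Place each cluster at one of its points. Let $\alpha$ and $\alpha'$ put mass $|\phi_e|$ at the tail and head, respectively, of the flow on each cross edge. Let $\rho$ distribute that mass in proportion to $\beta_e^2(\mu+\nu)$. Then
$$\rho\le\kappa K'(\mu+\nu),\qquad T(\rho,\alpha)+T(\rho,\alpha')\le\kappa(Z+K').$$
The flow on the tree has divergence $(\mu+\alpha')-(\nu+\alpha)$. Its simple paths have at most $2J$ edges, so (1) gives $T(\mu+\alpha',\nu+\alpha)\le\kappa(Z+K')$. Apply Lemma 2.1. ∎

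### A.3 Proof for Lemma 4.3

By Lemma 4.2(a), we may replace $\mathcal E_m$ by the seminorm $[a]=\langle m,|c(a)|\rangle$. We may also allow signed coefficients with $\sum_i|\theta_{i\iota}|\le\kappa$, since we can then add negatives to the dictionary and rescale it. Potentials are taken modulo constants.

**Routing for fixed lengths.** Apply the random tree theorem to the path metric of positive lengths $\ell\in\mathbb R^E$. Let $A=O(\log N)$ be the stretch. By Carathéodory's theorem, $|E|+1$ trees suffice to preserve the expected stretch of all edges.

Each edge of each tree determines a vertex set $S$ and a shortest path $\gamma_S$ between its ends, oriented into $S$. Let $q_S$ be the probability of that tree. Define
$$\Pi g=\sum_Sq_S\langle g,\gamma_S\rangle\mathbf 1_S,\qquad M(e,e')=\sum_Sq_S\mathbf 1_{\{e\in\partial S,\ e'\in\gamma_S\}}.$$
Then
$$\Pi\nabla U=U,\qquad|\nabla\Pi g|\le M|g|,\qquad M\ell\le A\ell.\tag{5}$$

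**A family of lengths.** Take $\lambda^0\ge0$ on the cross edges with $\langle m,\lambda^0\rangle\le1$. Put $\lambda_e=\lambda_e^0+1/(|E|m_e)$ there, and $\lambda=0$ on tree edges. Then $\langle m,\lambda\rangle\le2$, and the nonzero entries of $\lambda$ lie between $N^{-O(1)}$ and $N^{O(1)}$.

For $|k|\le K$, let $\ell^k=\max\{w,2^k\lambda\}$, with associated operators $\Pi_k$ and $M_k$. Call $e$ *heavy at $k$* if $2^k\lambda_e>w_e$. Let $m^k$ equal $m$ on these edges and vanish elsewhere.

For any $1$-packing, $\bar c=\sum_i|c(a_i)|$ is at most $\|w\|_1$ on every edge. So we can fix $K=O(\log N)$ such that $m^{-K}=0$ and $\bar c\le\ell^K$ for all $1$-packings.

For each $k$ and $S$, take the gradient of $q_S\ell^k(\gamma_S)\mathbf 1_S$ and set it to zero on heavy edges. Call the resulting form $g_{k,S}$. Its potential is $q_S\ell^k(\gamma_S)\mathbf 1_S$, and
$$[g_{k,S}]=q_S\,\ell^k(\gamma_S)\,m^k(\partial S).$$
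By (5), these forms are a $\kappa$-packing.

**Expanding the potentials.** Given a $1$-packing $(a_i)$, write $c_i=c(a_i)$ and set
$$V_i^k=\Pi_k\big(a_i+c_i\mathbf 1_{\{\bar c\le\ell^k\}}\big),\qquad V_i^{-K-1}=0,\qquad v_i^k=V_i^k-V_i^{k-1}.$$
Then $\sum_kv_i^k=U_{a_i}$, and (5) gives $\sum_i|\nabla v_i^k|\le4A\ell^k$. Since
$$U_{a_i}-V_i^k=\Pi_k\big(c_i\mathbf 1_{\{\bar c>\ell^k\}}\big),$$
we also have $|\nabla v_i^k|\le(M_k+M_{k-1})|c_i|$ for $k>-K$.

Put $\theta_{i,k,S}=\langle\nabla v_i^k,\gamma_S\rangle/\ell^k(\gamma_S)$. Then $\sum_i|\theta_{i,k,S}|\le4A$, and $\sum_{k,S}\theta_{i,k,S}g_{k,S}$ has potential $U_{a_i}$. Furthermore,
$$\sum_{k,S}|\theta_{i,k,S}|\,[g_{k,S}]\le\langle L_\lambda,|c_i|\rangle,\qquad L_\lambda=\sum_{k>-K}\big(M_k(M_k+M_{k-1})\big)^{\!\top}m^k.$$

We have $\lambda\le2^{-k}\ell^k$, with equality on heavy edges, and $\ell^{k-1}\le\ell^k\le2\ell^{k-1}$. Hence
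$$\langle L_\lambda,\lambda^0\rangle\le3A^2\sum_{k>-K}2^{-k}\langle m^k,\ell^k\rangle\le12A^2K.$$

**Averaging.** The last bound holds for every admissible $\lambda^0$. By separation, some convex combination of the vectors $L_\lambda$ is at most $13A^2Km$ on the cross edges. By Carathéodory's theorem, $|E|+1$ terms suffice.

Take the union of the corresponding families, each scaled by its weight in this combination. We obtain forms $a_i'$ with the same potentials as $a_i$, expanded with total cost at most $\kappa[a_i]$.

Finally, $a_i-a_i'$ vanishes on tree edges, and
$$\sum_i|a_i-a_i'|\le\kappa w,\qquad \langle m,|a_i-a_i'|\rangle=[a_i-a_i']\le\kappa[a_i].$$
Add the forms $w_e\mathbf 1_e$, for cross edges $e$, to the dictionary, and expand these differences coordinatewise. ∎

### A.4 Proof for Proposition 4.5

All pattern measures have total mass at most $M_*=2^{R+1}\Omega_0=N^{O(1)}$. We write $|F|$ for total mass. Let $L=O(\log N)$ be large enough for (6) and (7) below. For large $N$, we have $RL\le\Lambda$ and $10BR\,20^R\le\Lambda$.

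**Step 1: entropy under dissolving.** To *dissolve* an inner node, delete it and make its children roots. Suppose that dissolving nodes of total mass $g$ changes the pattern measure of the roots from $F$ to $F'$. We claim that
$$H(F)\le H(F')+L\Lambda g+1.\tag{6}$$

While generating patterns, mark the occurrences of dissolved nodes. Each node $v$ occurs with total intensity $\omega_v$, so marks have total intensity $g$. Removing them leaves pieces whose total intensity is $F'$.

A pattern with $k\ge1$ marks has at most $1+\Lambda k$ pieces. It can therefore be recovered from a word of at most $(\Lambda+2)k$ letters. Each letter specifies an address together with either a piece or the stamp of a marked node. There are at most $(\Lambda+1)^R=N^{O(1)}$ addresses.

Give a letter containing a piece $\tau$ the weight $\delta F'(\tau)$, and give every other letter the weight $\delta$. Multiply weights along words. For a suitable $\delta=N^{-O(1)}$, all nonempty words have total weight at most $1$. Let $Q$ be $F'$ plus the image of these weights under decoding.

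Gibbs' inequality says that $H(F)\le|Q|-\int\log Q\,dF$. Bound $Q$ below by $F'$ for an unmarked pattern, and by the weight of its word for a marked pattern. This gives
$$H(F)\le|F'|+1-\int\log F'\,dF'+(\Lambda+2)g\log(1/\delta),$$
which proves (6).

**Step 2: entropy under grouping.** Let $S_\iota$, for $\iota\in I$, be pattern measures with $\sum S_\iota\le F$ and $|I|=N^{O(1)}$. Write $n_\iota=|S_\iota|>0$, and choose $\omega_\iota\in[n_\iota/\Lambda,n_\iota]$.

Complete $S_\iota/(\Lambda\omega_\iota)$ to a probability measure $q_\iota$ by adding the empty outcome. Put
$$F^+=\Big(F-\sum_\iota S_\iota\Big)+\sum_\iota\omega_\iota q_\iota^{\otimes\Lambda},$$
where the second part carries a new stamp. We claim that
$$H(F^+)\ge H(F)-L\sum_\iota n_\iota-1.\tag{7}$$

The two parts have disjoint supports. The first contributes at least $-\int\log F\,d(F-\sum S_\iota)$ to $-\int\log F^+dF^+$. By concavity of the Shannon entropy $\mathrm{Ent}$, the second contributes at least
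$$\sum_\iota\Lambda\omega_\iota\,\mathrm{Ent}(q_\iota)-\sum_\iota n_\iota\log M_*.$$
Since $S_\iota\le F$ and $\Lambda\omega_\iota\ge n_\iota$,
$$\Lambda\omega_\iota\,\mathrm{Ent}(q_\iota)\ge n_\iota\log n_\iota-\int\log F\,dS_\iota.$$
Now (7) follows from $x\log x\ge-x\log|I|-1/|I|$ and $|F^+|\ge|F|-\sum n_\iota$.

**Step 3: proof of (i).** The objective is bounded below because there are finitely many patterns. Start with a design within $1$ of its infimum.

Whenever $|y_e^\sigma-y_e|>y_e/2$, reset $m_e^\sigma$ to $m_e$. Let $Z$ be the contribution of these coordinates to $\mathbb E\|y^\sigma-y\|^2$. This expectation decreases by $Z$.

After the reset, $|\bar y_e-y_e|\le y_e/2$. Expanding the square therefore shows that $\|\bar y-y\|^2$ increases by at most $2Z$. So the last term of $\mathcal J_m$ decreases by at least $2\Lambda^7Z$.

On a reset coordinate, $|(y_e^\sigma)^2-y_e^2|\le5|y_e^\sigma-y_e|^2$. Hence the changes satisfy $\mathbb E\langle w,|\Delta m^\sigma|\rangle\le5Z$. By (2), increasing each $\rho_t$ by $5BZ$ preserves (3). By (2) and the tag condition, $\mathrm{Ex}$ increases by at most $10BR\,20^RZ$. Thus $\mathcal J_m$ does not increase, and now
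$$m/4\le m^\sigma\le9m/4\quad\text{for all }\sigma.\tag{8}$$

Next, repeatedly dissolve any inner node $v$ with $x:=\mathcal E_{m^{\sigma(v)}}(a_v)>4\omega_v$. This preserves the forest and tag conditions. Its other effects are as follows.

- Each ancestor's form changes by $-a_v$. By (8), its energy in its own scenario increases by at most $9x$. The ancestors have distinct larger stamps, so $\mathrm{Ex}$ decreases by at least
$$20^{R-t_v}(x-\omega_v-9x/19)\ge\omega_v.$$
- For $t\ge t_v$, give the released children the coefficients of their former root in $\mathcal R_t$. All expansions remain exact, and (3) holds with $\rho_t+\Lambda\omega_v$. Nothing changes for $t<t_v$.

The process terminates. If $g$ is the total dissolved mass, (6) shows that $\mathcal J_m$ changes by at most
$$R(L\Lambda g+1)+R\Lambda^4g-\Lambda^5g\le R.$$
We select the resulting design. It satisfies (i) and (8), and it is within $R+1$ of the infimum.

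**Step 4: proof of (ii).** Fix $0\le t<R$. We construct a competitor with the same scenarios and the same subforest of stamps at most $t$. Start with $\rho_t'=\rho_t$, and suppose that it has been built through stamp $s$, with error $\rho_s'$.

Scale the dictionary of Lemma 4.3 by $B^{-s-1}$, and denote it again by $(g_\iota)$. It is a $B^{-s}$-packing. Expand it by (3), and put $n_\iota=\sum_v\theta_{\iota v}\omega_v$. Call $\iota$ *expensive* if $n_\iota>9B^s\mathcal E_{\bar m}(g_\iota)$. Then
$$\sum_{\iota\text{ expensive}}n_\iota\le2\rho_s'.$$
For expensive $\iota$, set
$$\omega_\iota=\max\{n_\iota/\Lambda,\ 9\mathcal E_{\bar m}(g_\iota)\}\le n_\iota.$$

For each expensive $\iota$ and each $\sigma$, create a node of stamp $s+1$, tag $\sigma$ and mass $p_\sigma\omega_\iota$. Attach to it the fraction $p_\sigma\theta_{\iota v}$ of each tree rooted at $v\in\mathcal R_s$. A fraction means a copy with all masses scaled. Splitting trees in this way changes none of the earlier conditions or objective terms.

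The new node has form $p_\sigma g_\iota$, so by (8) it adds nothing to $\mathrm{Ex}$. The tag condition holds because the absolute forms of all stamp-$0$ nodes sum to $2w$. The new nodes have total mass at most $|F_s'|\le2^{s+1}\Omega_0$.

The dictionary now has an expansion in $\mathcal R_{s+1}$ in which $g_\iota$ uses mass at most
$$9B^s\mathcal E_{\bar m}(g_\iota)+\mathbf 1_{\{\iota\text{ expensive}\}}\,n_\iota/\Lambda.$$
By Lemma 4.3 and (8), every $B^{-s-1}$-packing expands in the dictionary with a loss of at most $9\kappa_0$ in $\mathcal E_{\bar m}$. Composing the two expansions proves (3) at stamp $s+1$, with $\rho_{s+1}'=2\rho_s'/\Lambda$. Moreover, by (7),
$$\Omega_{s+1}'\le2\rho_s',\qquad H(F_{s+1}')\ge H(F_s')-2L\rho_s'-1.$$
Continue through stamp $R$.

Now compare the bracketed terms of $\mathcal J_m$ with indices greater than $t$. For the competitor, their sum is at most
$$-(R-t)H(F_t)+12\Lambda^2\rho_t+R^2.$$
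For the selected design, (6) gives
$$H(F_s)\le H(F_t)+L\Lambda\sum_{u>t}\Omega_u+1\qquad(s>t).$$
Since $RL\le\Lambda$, its sum is at least
$$-(R-t)H(F_t)+\Lambda^3\rho_{t+1}-R.$$

All other terms are no larger for the competitor. Near-optimality therefore implies
$$\rho_{t+1}\le\frac{12}{\Lambda}\rho_t+\frac{(R+1)^2}{\Lambda^3}\le\frac{12}{\Lambda}\rho_t+1.$$
Iteration gives $\rho_R\le(12/\Lambda)^R\Omega_0+2\le3$.

**Step 5: proof of (iii).** Let $\mathcal D,\mathcal D'$ be the designs selected for $m,m'$. Form their midpoint by taking the disjoint union, halving all masses and scenario probabilities, and averaging the errors. This is a design. Apart from the entropies and $\|\bar y-y\|^2$, all objective terms are averaged.

Let $S$ be the left side of (iii). The midpoint convexity gap of $x\log x$ at $x,x'$ is at least $(\sqrt x-\sqrt{x'})^2/8$. So, for either target, the objective at the midpoint is below the average by at least
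$$\Gamma=S/8+\Lambda^7\|\bar y-\bar y'\|^2/4.$$
Adding the two near-optimality inequalities gives
$$\begin{aligned}2\Gamma&\le\tfrac12\big[\mathcal J_m(\mathcal D')-\mathcal J_m(\mathcal D)+\mathcal J_{m'}(\mathcal D)-\mathcal J_{m'}(\mathcal D')\big]+2(R+1)\\&=5\Lambda^7\langle\bar y-\bar y',\,y(m)-y(m')\rangle+2(R+1).\end{aligned}$$
The inequality $5uv\le u^2/2+25v^2/2$ yields (iii). ∎

### A.5 Proof for Proposition 4.1

The map is Borel because only finitely many designs are used. Put $b=\mu-\nu$. The second summand of $\Psi$ contributes $\|b\|_1\le2T$ to the squared distance.

Use the design selected for $m=m(\mu)$. Set $\xi(\tau)=\langle f_{\psi(\tau)},b\rangle$, and define
$$\mathcal H_t=\int h(\xi)\,dF_t,\qquad I=\sum_{t=1}^R\int\min\{1,\xi^2\}\,dF_t.$$
Let $S$ be the left side of Proposition 4.5(iii) for $m(\mu)$ and $m(\nu)$.

Taking absolute values in (4) shows that $S\le\|\Psi_0(\mu)-\Psi_0(\nu)\|^2$. Also, $\int_0^1|e^{is\xi}-1|^2ds\asymp\min\{1,\xi^2\}$. The triangle inequality then gives
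$$\|\Psi_0(\mu)-\Psi_0(\nu)\|^2\asymp S+I,\tag{9}$$
with absolute constants.

Since $|f_{\mathbf 1_e}|\le1+3J\le N$, our choice of $\epsilon$ ensures $\mathcal H_0\le1$ whenever $\|b\|_1\le2N$. For an inner node $v$, the variable $\xi$ is a sum of $\Lambda$ independent variables $\xi_l$, and
$$\mathbb E\xi=\frac{\langle f_{a_v},b\rangle}{\omega_v},\qquad \omega_v\sum_l\mathbb Eh(\xi_l)=\sum_{u\text{ child of }v}\omega_u\int h(\xi)\,dP_u.\tag{10}$$

**Upper bound.** Suppose that $T\le N$. Split each $\xi_l$ according to whether $|\xi_l|\le1$. Bound the centered sum of the small parts in $L_2$, and that of the large parts in $L_1$. This gives
$$\mathbb Eh(\xi)\le C\Big(h(\mathbb E\xi)+\sum_l\mathbb Eh(\xi_l)\Big).$$
The forms of stamp $t$ are a $2$-packing. So (10), Proposition 4.5(i) and Lemma 4.2(c) imply
$$\mathcal H_t\le C\mathcal H_{t-1}+\kappa T.$$
Hence $I\le\kappa C^R(1+T)$. Proposition 4.5(iii) and Lemma 4.2(b) give $S\le\kappa\Lambda^7(1+T)$. The upper bound follows from (9).

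**Lower bound.** If $\|b\|_1>N$, the second summand of $\Psi$ suffices. Suppose that $\|b\|_1\le N$. Considering whether $|\xi|\le2\Lambda$ shows that
$$h(\xi)\le2\Lambda\min\{1,\xi^2\}+2\sum_lh(\xi_l).$$
By (10) and induction, $\mathcal H_R\le2^R(1+\Lambda I)$.

Given $|a|\le w$, apply (3) at $t=R$ to the single form $B^{-R}a$. Since $|\xi|\le1+h(\xi)$,
$$B^{-R}\langle f_a,b\rangle=\sum_v\theta_v\omega_v\int\xi\,dP_v\le\mathcal E_{\bar m}(a)+3+\mathcal H_R.$$
Lemma 4.2(d) now applies with $K=9B^R/4$ and $Z=B^R(3+\mathcal H_R)$. It gives $T\le D_N(1+I)$, and (9) finishes the proof. ∎

### A.6 Proof for Proposition 4.6

By adding points, we may assume that $n$ is large.

**Step 1: splitting the scales.** Put $P=n^3$. For $j\in\mathbb Z$, give length zero to all pairs at distance at most $P^{j-3}$. Take the resulting path pseudometric and truncate it at $P^{j+2}$. Call this $d_j$.

The nonzero values of $d_j$ lie in $[P^{j-3},P^{j+2}]$. Moreover,
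$$\sum_jd_j^2\le7d^2,\qquad d_j\ge\tfrac12\min\{d,P^{j+2}\}\quad\text{when }d\ge P^{j-2}.$$
Let $T_j$ be the quadratic cost for $d_j$, with optimal coupling $\pi_j$. Put $S=\sum_jT_j$. Then $S\le7T$. We show that also $T=O(S)$. We may assume $\mu\ne\nu$, so that $S>0$.

The matrix $\pi_{j+1}-\pi_j$ has zero row and column sums. It is therefore a sum of at most $n^2$ weighted alternating cycles that agree with it in sign. Let $A_j$ be the sum of the cycles of weight at most $4SP^{-2j}$.

The other cycles avoid all pairs with $d\ge P^j$, because both couplings have mass at most $4SP^{-2j}$ on such a pair. Choose $j_0$ with $P^{j_0}$ below all nonzero distances. The signed matrix
$$\pi=\pi_{j_0}+\sum_{j\ge j_0}A_j$$
has marginals $\mu$ and $\nu$.

Say that a pair has *class $k$* if $P^{k-1}\le d<P^k$. On such a pair,
$$\pi=(\pi_k+A_k)+\sum_{j>k}A_j.$$
The first term lies between $0$ and $\pi_k+\pi_{k+1}$. It defines an off-diagonal matrix $\pi'\ge0$ with $\int d^2d\pi'\le8S$. The remaining terms form a flow whose cost $\sum|\phi_e|d_e^2$ is at most $8n^4S/P^2\le S/n$.

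Each class in row $x$ of $\pi'$ has mass at most $2\mu(x)$. We divide the classes into three groups.

- Move those with $\mu(x)P^{2k}\le S/n^2$ to the remaining flow. Over all rows, this adds cost at most $4S/n$.
- Those with $\mu(x)P^{2k-2}\ge S$ have total mass at most $8\mu(x)$.
- At most two other classes remain in row $x$.

Let $\alpha,\alpha'$ be the marginals of what is left of $\pi'$. Then $\alpha\le12\mu$ and $T(\alpha,\alpha')\le8S$. By (1), $T(\mu+\alpha',\nu+\alpha)\le5S$. Lemma 2.1 with $\rho=\alpha$ gives $T=O(S)$.

We also need that
$$\sum_{j:\,T_j\le2n^{-3}}T_j=O(1/n).\tag{11}$$
Only $O(n^2)$ indices $j$ have a distance of $X$ in $(P^{j-3},P^{j+2}]$. The others form $O(n^2)$ intervals. On each interval, $d_j$ is $P^{j+2}$ times a fixed pseudometric, so $T_j$ is geometric with ratio $P^2$. This proves (11).

**Step 2: smoothing.** Fix $j$ and identify points at $d_j$-distance zero. Rescale the distances into $[1,\Delta]$, where $\Delta=P^5$. Rescale the masses so that $T_j$ is unchanged.

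Apply Proposition 4.1 with $N=\Delta^7$, and set $\Psi'(\mu)=\gamma(N^{-1/2}\Psi(N\mu))$. This map takes values in the unit sphere. For all pairs of equal mass,
$$\|\Psi'(\mu)-\Psi'(\nu)\|^2\le D_n(N^{-1}+T_j),$$
$$\min\{T_j,1\}\le D_n\big(N^{-1}+\|\Psi'(\mu)-\Psi'(\nu)\|^2\big).$$

Let $\vartheta$ be a random measure with independent uniform masses in $[0,\Delta^{-3}]$ at all points but one. At the last point, choose the mass so that the total is $n\Delta^{-3}$. Define $G_j(\mu)=\mathbb E\,\Psi'(\mu+\vartheta)$.

By Jensen's inequality, $G_j$ inherits the upper bound for $\Psi'$. The laws of $\mu+\vartheta$ and $\nu+\vartheta$ have total variation distance at most $\Delta^3\|\mu-\nu\|_1\le2\Delta^3T_j$. Hence $\|G_j(\mu)-G_j(\nu)\|\le4\Delta^3T_j$. Using this when $T_j\le N^{-1}$ removes the additive error:
$$\|G_j(\mu)-G_j(\nu)\|^2\le\min\{D_nT_j,\ 16\Delta^6T_j^2\}.\tag{12}$$

Fix one value $\vartheta_0$. The cost between $\mu+\vartheta$ and $\mu+\vartheta_0$ is at most $n/\Delta$. Therefore
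$$\|G_j(\mu)-\Psi'(\mu+\vartheta_0)\|^2\le D_n\,n/\Delta.$$
Removing $\vartheta_0$ from both sides of a coupling and rematching the leftover mass gives
$$T_j(\mu,\nu)\le T_j(\mu+\vartheta_0,\nu+\vartheta_0)+n/\Delta.$$
Since $\Delta=n^{15}$ and $D_n=n^{o(1)}$, we obtain
$$\min\{T_j,1\}\le D_n\|G_j(\mu)-G_j(\nu)\|^2+n^{-3}.\tag{13}$$

**Step 3: summation.** Fix $\mu_0$ and put
$$G(\mu)=\gamma\Big(\bigoplus_j\big(G_j(\mu)-G_j(\mu_0)\big)\Big).$$
Convergence and the upper bounds follow from (12) and $S\le7T$.

If $T\ge1$, Step 1 and (11) show that
$$\sum_{j:\,T_j>2n^{-3}}\min\{T_j,1\}$$
is bounded below by a positive absolute constant. Summing (13) over these indices gives the lower bound. ∎

### A.7 Proofs for Theorems 3.1 and 3.2

Let $\lambda$ range over the integer powers of $2$.

For Theorem 3.1, use the metrics $d/\sqrt\lambda$, and put $Q=T(\mu,\nu)$.

For Theorem 3.2, use $\sqrt{\Phi(d/\lambda)}$, and put $Q=W_\Phi(\mu,\nu)$. These are metrics because $\sqrt\Phi$ is increasing and $\sqrt{\Phi(t)}/t$ is nonincreasing.

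In both cases, the quadratic cost $T_\lambda$ satisfies
$$T_\lambda\ge1\quad\text{if }\lambda<Q,\qquad T_\lambda\le Q/\lambda\quad\text{if }\lambda\ge Q.$$
For OW, the second inequality follows from convexity of $\Phi$.

Let $G_\lambda$ be the maps from Proposition 4.6, and define
$$\mathcal K(\mu,\nu)=\sum_\lambda\lambda\,\|G_\lambda(\mu)-G_\lambda(\nu)\|^2.$$
The term with $Q/2\le\lambda<Q$ gives $\mathcal K\ge Q/(2D_n)$. In the other direction,
$$\mathcal K\le\sum_{\lambda<Q}2\lambda+\sum_{\lambda\ge Q}\min\{D_nQ,\ n^{O(1)}Q^2/\lambda\}=O(D_n\log n)\,Q.$$
Finally, $\mathcal K$ is the squared distance of the Hilbert-valued map
$$\mu\mapsto\bigoplus_\lambda\sqrt\lambda\,\big(G_\lambda(\mu)-G_\lambda(\mu_0)\big).$$
Rescaling proves both theorems. ∎

### A.8 Proof for Corollary 3.3

We may assume that $n$ is large. Let $k=\lceil(\log n/\log\log n)^{1/3}\rceil$, and let $A$ be a $k\times n$ matrix with independent $\mathcal N(0,1/k)$ entries. Let $q_A(x)$ be a point nearest to $nAx$ in
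$$Y=\mathbb Z^k\cap[-n^5,n^5]^k.$$
For distinct grid points,
$$\mathbb E\|q_A(x)-q_A(x')\|^2\le2n^2\|x-x'\|^2+2k\le4n^2\|x-x'\|^2.$$

Put $t=e^{-1/2}(4n^2)^{-1/k}$. The Gaussian lower-tail bound gives, for $u\ne0$,
$$\Pr\{\|Au\|\le t\|u\|\}\le(t\sqrt e)^k=(4n^2)^{-1}.$$

Fix two measures with at most $n$ atoms each. With probability at least $1/2$, the images $nAx$ of all their atoms lie in the cube above, and $\|A(x-x')\|\ge t\|x-x'\|$ for all pairs between the two supports. On that event, these pairs satisfy
$$\|q_A(x)-q_A(x')\|\ge\tfrac12nt\,\|x-x'\|.$$

Let $\Psi_Y$ be the embedding of Theorem 3.1 for $Y$. The map
$$\mu\mapsto\big(\Psi_Y((q_A)_\#\mu)\big)_A,$$
viewed in $L_2$ of the law of $A$, therefore has distortion $O(D_{|Y|}/t)$. The logarithm of this bound is
$$O\Big(\sqrt{k\log n\log\log n}+\frac{\log n}{k}\Big)=O\big((\log n)^{2/3}(\log\log n)^{1/3}\big).\qquad∎$$
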